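# A Short Proof for the Average Number of Frequent and Closed Patterns in Random Databases

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a database with $n$ objects, $m$ attributes and independent Bernoulli($p$) entries. Call a pattern frequent if at least $\lfloor rn\rfloor$ objects contain it, where $p^{k+1}<r<p^k$. Lhote, Rioult and Soulet showed that, when $m$ and $n$ are large and polynomially related, the average numbers of frequent patterns and of frequent closed patterns are both equivalent to $\binom mk$. Their proof relies on an integral representation, Laplace's method and Stirling's formula. We deduce the theorem from one counting lemma, obtained by cutting long patterns in two, and from the inequalities of Markov and Chebyshev. The only relation needed between the dimensions is $\log m=o(n)$. The same argument counts maximal patterns and covers the boundary case $r=p^k$. We also give short proofs of the five other theorems of their paper.

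**Keywords:** data mining, average analysis, frequent and closed patterns, elementary proofs

## 1 Introduction

A pattern is a set of attributes, and it is frequent when enough objects of the database possess all of them. An algorithm that lists the frequent patterns spends at least one step on each, so their number is a basic measure of the cost of mining. This number can reach $2^m$ with $m$ attributes.

Lhote, Rioult and Soulet (2005a), cited below as LRS, determined its average in a random database. Their central result, Theorem 3, concerns a threshold proportional to the number of objects. The average is then only polynomial in $m$, and it is asymptotically the same for closed patterns.

The answer is easy to guess. A pattern of size $j$ occurs in a proportion close to $p^j$ of the objects, so the frequent patterns should be those of size at most some $k$. The work lies in discarding the longer patterns. Each of them is unlikely to be frequent, but there are almost $2^m$ of them, and $m$ may be much larger than $n$.

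We avoid estimating their probabilities. A frequent pattern of size greater than $k$ splits into a frequent pattern of size $k+1$ and another frequent pattern, and the two pieces use independent columns. Let $F$ be the average number of frequent patterns and $f_j$ the average number of those of size $j$. The splitting gives

$$F\le f_0+\dots+f_k+f_{k+1}F .$$

It remains to see that the single number $f_{k+1}$ tends to zero, and this follows from Markov's inequality.

Section 2 fixes the vocabulary and discusses earlier work. Sections 3 and 4 state the results for the two models of LRS, with their numbering of the theorems. Section 5 lists some questions and Section 6 concludes. The proofs are in Appendices A and B. The complete proof of the main theorem consists of Proofs 1 and 2.

## 2 Preliminaries

### 2.1 Notations

A database is a binary matrix with $n$ rows (the objects) and $m$ columns (the attributes). A *pattern* is a subset $A$ of $\{1,\dots,m\}$. Its *support* is the set of rows with a 1 in every column of $A$, and its *frequency* $X_A$ is the number of these rows. The threshold $\gamma$ is an integer with $1\le\gamma\le n$.

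**Definition 1 (frequent pattern).** *A pattern $A$ is frequent if $X_A\ge\gamma$.*

**Definition 2 (closed and maximal patterns).** *A frequent pattern is closed if adding any new attribute shrinks its support. It is maximal if adding any new attribute makes it infrequent.*

We write $F$, $C$ and $M$ for the average numbers of frequent, closed and maximal patterns. They depend on $m$, $n$ and $\gamma$.

The empty pattern is counted, as it is in the definitions of LRS. Their sums omit it, which changes each average by at most 1. For the equivalents below this matters only when $k=0$ in Theorems 3 and 6 and in Proposition 1, where the limit 1 comes from the empty pattern.

### 2.2 Pattern mining

We use two immediate facts. First, every subset of a frequent pattern is frequent. This is the anti-monotonicity behind the A-PRIORI algorithm (Agrawal & Srikant, 1994). Second, every maximal pattern is closed, so that $M\le C\le F$. The maximal patterns form the *positive border*.

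### 2.3 Related work

LRS start from exact double sums for $F$ and $C$. To prove Theorem 3, they rewrite the inner sum for $F$ as an incomplete beta integral. They estimate this integral by Laplace's method, in a lemma whose proof is left to the reader. They then control the long patterns through the ratios of consecutive terms and Stirling's formula. Closed patterns are handled by a separate theorem. None of these steps is used in our proof of Theorem 3.

The analysis was later extended to Markovian databases (Lhote, Rioult & Soulet, 2005b) and to rows emitted by general probabilistic sources (Lhote, 2010). Those models allow correlations that we do not treat. We have not seen the full texts of these two sequels, so our comparison of proofs is with LRS. Emilion and Lévy (2009) give exact formulas for the mean and variance of the number of closed patterns. Bodini (2026) finds the asymptotics of $C$ for a fixed threshold, which answers the first open problem of LRS.

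Our tools are classical. Applying Markov's inequality to an exponential is the method of Chernoff (1952). Bounds of this kind were used for pattern frequencies by Agrawal *et al.* (1996), Toivonen (1996) and Purdom *et al.* (2004). Cutting a long object in two, so that one length controls all greater lengths, is familiar from self-avoiding walks and percolation (Hammersley & Morton, 1954; Hammersley, 1957). The proof of Theorem 1 is a Bonferroni inequality (see Feller, 1968, Chapter IV). Our contribution is to combine these ideas, through Lemma 1, so that no asymptotic evaluation of a sum or an integral remains.

## 3 Results with the transactional framework

### 3.1 Hypothesis

In all asymptotic statements, $m$ and $n$ both tend to infinity. There are two main regimes.

**Hypothesis 1 (fixed case).** *The threshold $\gamma$ is constant, and $\log n=o(m)$.*

**Hypothesis 2 (proportional case).** *The threshold is $\gamma=\lfloor rn\rfloor$ for a constant $r\in\,]0,1[$, and $\log m=o(n)$.*

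The proofs of LRS are written under the assumption $\log m\sim c\log n$ with $c>0$, recalled at the start of their Appendix A. It implies both of our growth conditions.

### 3.2 Probabilistic model

The entries of the matrix are independent, and each equals 1 with a fixed probability $p\in\,]0,1[$. The frequency of a pattern of size $j$ therefore has the binomial law $\mathrm{Bin}(n,p^j)$. We put

$$\pi_j=\mathbb P\big(\mathrm{Bin}(n,p^j)\ge\gamma\big).$$

The average number of frequent patterns of size $j$ is then $f_j=\binom mj\pi_j$.

### 3.3 Results

For a fixed threshold, the equivalent of LRS and its error term both follow from a bound valid for all dimensions.

**Theorem 1.** *For all $m$, $n$ and $\gamma$,*

$$1-(n-\gamma)\left(\frac{1+p^{\gamma+1}}{1+p^\gamma}\right)^m\ \le\ \frac{F}{\binom n\gamma(1+p^\gamma)^m}\ \le\ 1 .$$

*In particular, $F\sim\binom n\gamma(1+p^\gamma)^m$ under Hypothesis 1.*

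The comparison between closed and frequent patterns also has an explicit form.

**Theorem 2.** *For all $m$, $n$ and $\gamma$, we have $(1-mp^\gamma)F\le C\le F$. In particular, $C\sim F$ if $\gamma>\lfloor(1+\epsilon)\log m/|\log p|\rfloor$ for a fixed $\epsilon>0$.*

We come to the main theorem. Its proof uses neither of the previous two.

**Theorem 3.** *Assume Hypothesis 2 and let $k=\lfloor\log r/\log p\rfloor$, so that $p^{k+1}<r\le p^k$. Then*

$$M\sim C\sim F\sim\begin{cases}\dbinom mk&\text{if } r<p^k,\\[3mm] \dfrac12\dbinom mk&\text{if } r=p^k.\end{cases}$$

The statement for $C$ and $F$ with $r<p^k$ is Theorem 3 of LRS, who write $j_0$ for $k$. The second line shows why they need the strict inequality. The statement for $M$ answers their fourth open problem, on the positive border, for proportional thresholds.

Section 3.1 of LRS suggests that the relation between $m$ and $n$ matters only for Theorem 1. Theorem 3 does need some relation, however. The following complement, which plays no part in the main proof, gives the exact one.

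**Proposition 1.** *Let $\gamma=\lfloor rn\rfloor$ with $r$ constant and $p^{k+1}<r<p^k$. Let $m,n\to\infty$ in any way. Then $F\sim\binom mk$ if and only if $m\pi_{k+1}\to0$, and in that case $M\sim C\sim F$.*

For example, $\pi_{k+1}\ge p^{(k+1)n}$, so the equivalent fails when $m\ge p^{-(k+1)n}$.

## 4 Results with the attribute/value framework

In the second model of LRS, the $m=m_1t$ columns are grouped into $m_1$ blocks of a fixed size $t\ge2$. Each row has exactly one 1 in each block. Its position is uniform, and these choices are independent over rows and blocks. The three theorems take the following form.

**Theorem 4.** *For all $m_1$, $n$ and $\gamma$,*

$$1-(n-\gamma)\left(\frac{1+t^{-\gamma}}{1+t^{1-\gamma}}\right)^{m_1}\ \le\ \frac{F}{\binom n\gamma(1+t^{1-\gamma})^{m_1}}\ \le\ 1 .$$

**Theorem 5.** *For all $m_1$, $n$ and $\gamma$, we have $(1-m_1t^{1-\gamma})F\le C\le F$. In particular, $C\sim F$ if $\gamma>\lfloor(1+\epsilon)\log m_1/\log t\rfloor$ for a fixed $\epsilon>0$.*

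**Theorem 6.** *Assume Hypothesis 2 and let $k=\lfloor-\log r/\log t\rfloor$. If $r<t^{-k}$, then*

$$M\sim C\sim F\sim\binom{m_1}{k}t^k .$$

*If $r=t^{-k}$, the same holds with the right-hand side divided by 2.*

## 5 Open problems

Two questions are not treated here.

1. Lemma 1 uses the independence of the two pieces of a pattern. Is there an equally short substitute when the rows come from a Markov chain, or from the sources of Lhote (2010)?
2. Lemma 1 holds for every threshold. What does it yield for intermediate thresholds such as $\gamma=\sqrt n$, the subject of the second open problem of LRS? There $k$ grows with $n$, and $\gamma/n$ can come close to powers of $p$.

## 6 Conclusion

For a proportional threshold and $\log m=o(n)$, the average numbers of frequent, closed and maximal patterns are governed by two pattern sizes. Size $k$ provides the main term. Size $k+1$ bounds both errors: the longer frequent patterns, and the frequent patterns of size $k$ that are not maximal. Two elementary estimates of binomial probabilities are therefore enough, in both models of LRS.

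## A Proofs with the transactional framework

We first prove the counting lemma and deduce Theorem 3. Theorems 1 and 2 and Proposition 1 come afterwards.

**Lemma 1.** *For every threshold and every integer $k\ge0$,*

$$f_k-(k+1)f_{k+1}\ \le\ M\ \le\ C\ \le\ F\ \le\ f_0+\dots+f_k+f_{k+1}F .$$

**Proof 1 (Lemma 1).** A frequent pattern of size $k$ is either maximal or contained in a frequent pattern of size $k+1$. A pattern of size $k+1$ has $k+1$ subsets of size $k$. Taking averages gives the first inequality. The next two were noted in Section 2.2.

For the last one, write $P(A)$ for the probability that $A$ is frequent. If $|A|>k$, let $B$ consist of the $k+1$ smallest attributes of $A$, and let $R=A\setminus B$, possibly empty. When $A$ is frequent, so are $B$ and $R$. These two events concern disjoint sets of columns, so they are independent and $P(A)\le P(B)P(R)$. Since the pair $(B,R)$ determines $A$,

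$$\sum_{|A|>k}P(A)\ \le\ \sum_{|B|=k+1}P(B)\ \sum_{R}P(R)\ =\ f_{k+1}F .\qquad\square$$

**Proof 2 (Theorem 3).** *Size $k+1$.* Put $q=p^{k+1}<r$. At $z=1$, the function $z^{-r}(1-q+qz)$ has value 1 and derivative $q-r<0$. Fix $z>1$ at which its value $\rho$ is less than 1. Let $X$ have the law $\mathrm{Bin}(n,q)$. Markov's inequality and $\gamma>rn-1$ give

$$\pi_{k+1}=\mathbb P(z^X\ge z^\gamma)\le z^{-\gamma}(1-q+qz)^n\le z\rho^n .$$

Since $\log m=o(n)$, we get $f_{k+1}\le m^{k+1}z\rho^n\to0$.

*Size $k$.* If $r<p^k$, Chebyshev's inequality gives $1-\pi_k\le 1/\big(n(p^k-r)^2\big)$, so $\pi_k\to1$. In the boundary case $r=p^k$, the central limit theorem gives $\pi_k\to1/2$. In both cases $f_k=\binom mk\pi_k$ has order $m^k$, so $f_j\le m^j=o(f_k)$ for each $j<k$.

For large $n$ we have $f_{k+1}<1$, and Lemma 1 reads

$$f_k-(k+1)f_{k+1}\ \le\ M\ \le\ C\ \le\ F\ \le\ \frac{f_0+\dots+f_k}{1-f_{k+1}} .$$

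Both ends are equivalent to $f_k=\binom mk\pi_k$. $\square$

This completes the proof of the main theorem.

**Proof 3 (Theorem 1).** The number $\binom{X_A}{s}$ counts the sets of $s$ rows inside the support of $A$. A given set of $s$ rows lies there with probability $p^{s|A|}$. Hence

$$S_s:=\sum_A\mathbb E\binom{X_A}{s}=\binom ns\sum_Ap^{s|A|}=\binom ns(1+p^s)^m .$$

For every integer $x\ge0$,

$$\binom x\gamma-(\gamma+1)\binom x{\gamma+1}\ \le\ \mathbf 1_{x\ge\gamma}\ \le\ \binom x\gamma .$$

Indeed, the left side equals $\binom x\gamma(1+\gamma-x)$, which is 0 for $x<\gamma$, is 1 for $x=\gamma$, and is at most 0 for $x>\gamma$.

Take $x=X_A$, average, and sum over $A$. This gives $S_\gamma-(\gamma+1)S_{\gamma+1}\le F\le S_\gamma$. The stated bounds follow because $(\gamma+1)\binom n{\gamma+1}=(n-\gamma)\binom n\gamma$. Under Hypothesis 1, the relative error is at most $n\theta^m$ for a constant $\theta<1$, and it tends to 0. $\square$

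**Proof 4 (Theorem 2).** Condition on the columns of a pattern $A$, and suppose that they make $A$ frequent. Each other column equals 1 on the whole support with probability $p^{X_A}\le p^\gamma$. So $A$ is closed with conditional probability at least $1-mp^\gamma$. Averaging and summing over $A$ gives $C\ge(1-mp^\gamma)F$.

An integer greater than $\lfloor y\rfloor$ is greater than $y$. The condition on $\gamma$ therefore gives $mp^\gamma\le m^{-\epsilon}\to0$. $\square$

**Proof 5 (Proposition 1).** The estimates $\pi_k\to1$ and $f_0+\dots+f_k\sim f_k\sim\binom mk$ of Proof 2 use no relation between $m$ and $n$. The condition is necessary because $F\ge f_k+f_{k+1}$ and $f_{k+1}/f_k\sim m\pi_{k+1}/(k+1)$.

Conversely, suppose that $\eta=m\pi_{k+1}/\pi_k\to0$. Put $b_j(u)=\mathbb P(\mathrm{Bin}(n,p^j)=u)$ and $h(u)=\mathbb P(\mathrm{Bin}(u,p)\ge\gamma)$. A new attribute keeps each row of a support independently with probability $p$, so $\pi_{j+1}=\sum_{u\ge\gamma}b_j(u)h(u)$. Hence, for $j\ge k$,

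$$\pi_{k+1}\pi_j-\pi_k\pi_{j+1}=\sum_{\gamma\le v<u\le n}\big(h(u)-h(v)\big)\big(b_k(u)b_j(v)-b_k(v)b_j(u)\big).$$

The first factor is nonnegative because $h$ is nondecreasing. With $x=p^k\ge y=p^j$, the second is a nonnegative multiple of $(x-xy)^{u-v}-(y-xy)^{u-v}\ge0$.

Thus $\pi_{j+1}/\pi_j\le\pi_{k+1}/\pi_k$, and so $f_{j+1}\le\eta f_j$ for all $j\ge k$. Summing gives $F\le f_0+\dots+f_k+\eta F$. Lemma 1 gives $M\ge(1-(k+1)\eta)f_k$. Hence $M\sim C\sim F\sim f_k$. $\square$

## B Proofs with the attribute/value framework

Put $p=1/t$. Call a pattern *admissible* if it has at most one attribute in each block. Any other pattern has empty support, so all sums may be restricted to admissible patterns. There are $\binom{m_1}jt^j$ admissible patterns of size $j$, and the frequency of each has the law $\mathrm{Bin}(n,p^j)$. Thus $f_j=\binom{m_1}jt^j\pi_j\le m^j\pi_j$.

**Proof 6 (Theorem 6).** The two pieces $B$ and $R$ of an admissible pattern lie in disjoint sets of blocks. Their frequencies are therefore independent, and Proof 1 applies unchanged. Proof 2 then applies with $\binom{m_1}kt^k$, which has order $m^k$, in place of $\binom mk$. $\square$

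**Proof 7 (Theorem 4).** For $s\ge1$, summing over admissible patterns gives $S_s=\binom ns(1+tp^s)^{m_1}$. Insert this into the inequality $S_\gamma-(\gamma+1)S_{\gamma+1}\le F\le S_\gamma$ of Proof 3. $\square$

**Proof 8 (Theorem 5).** Condition on the blocks that meet $A$, and suppose that they make $A$ frequent. The other columns of these blocks vanish on the support of $A$, which is not empty. Each remaining column equals 1 on the whole support with probability at most $t^{-\gamma}$. As in Proof 4, $C\ge(1-mt^{-\gamma})F$. The condition on $\gamma$ gives $mt^{-\gamma}=m_1t^{1-\gamma}\le t\,m_1^{-\epsilon}\to0$. $\square$
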